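# The Product Objective for Mixed Linear Regression on a Single Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the product-of-residuals objective of Zhong, Jain and Dhillon for mixed linear regression with $K$ components in dimension $d$. We ask how large its basin of attraction is when the same $N$ data points are used at every iteration. We determine the radius of local convexity and find that it is independent of $d$ only when $N\gtrsim d^K$. The basin opens much earlier. As soon as every component has $(1+\varepsilon)d$ samples, alternating minimization converges superlinearly from *every* point of a ball whose radius is independent of $d$ and $N$. This threshold is sharp, and it is the one that applies when the labels are known. For constant $K$ we deduce exact recovery from $O(d)$ samples, with no logarithmic factors. For $K=2$ we show that $O(d)$ samples remove all spurious local minima.

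## 1 Introduction

In mixed linear regression (MLR), each pair $(x_i,y_i)$ satisfies one of $K$ unknown linear equations, and we are not told which. Zhong, Jain and Dhillon [20] proposed to recover the equations by minimizing

$$f(w_1,\dots,w_K)=\frac1N\sum_{i=1}^N\prod_{k=1}^K(y_i-x_i^Tw_k)^2. \tag{1}$$

With $N\gtrsim K^Kd\log^{K+2}d$ samples, they prove that $f$ is strongly convex within distance of order $d^{-K+1}$ of the ground truth. To start from a constant distance, they draw fresh samples for each gradient step. Their experiments use a simpler method, which minimizes exactly over one $w_k$ at a time and keeps the same data throughout. It works well, but their analysis does not cover it.

This suggests a question: *on one fixed sample, how large is the basin of (1), and is convexity the reason for it?*

There is reason to expect a small basin. If all the $w_k$ move a constant distance toward one $x_i$, that sample contributes about $d^K/N$ to $f$ and overwhelms the rest. In the block updates it receives a weight of order $d^{K-1}$. We show that this destroys convexity but not convergence. A heavily weighted sample acts like one linear constraint, which can be met by a very small move. Moreover, each block update removes the alignment with individual samples that creates such weights.

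Our contributions are as follows.

**(1) Convexity.** For $N\ge d\log^{K-1}N$, the radius of convexity has exact order $\min\{1,(N/d^K)^{1/(2K-2)}\}$ (Theorem 1). At near-linear sample size this is about $d^{-1/2}$.

**(2) Basin of attraction.** Our main result is that $(1+\varepsilon)d$ samples per component give a basin of dimension-free radius, with superlinear convergence and no other critical point (Theorem 2). No resampling or truncation is used. A simple initialization then gives exact recovery from $O(d)$ samples (Theorem 3).

**(3) Two components.** For $K=2$ and $N\ge Cd$, every critical point is a global minimizer or a strict saddle (Theorem 4). This fails for $K=4$.

## 2 Related Work

**Mixed Linear Regression.** Yi, Caramanis and Sanghavi [18, 19] analyze alternating minimization with hard assignments, and Kwon and Caramanis [8] analyze EM. These analyses use fresh samples at each iteration, as do the superlinear rates for two components in [4, 6]. Li and Liang [9] obtain recovery from $\widetilde O(d)$ samples for constant $K$. Cao, Qi and Wang [3] recently obtained time polynomial in both $d$ and $K$, with a large polynomial. We know of no earlier dimension-free convergence guarantee for MLR at the sample threshold of labeled regression.

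**Product Objectives.** Products of linear forms underlie generalized PCA [16]. Peng and Vidal [14] study block coordinate descent on such objectives, with convergence to stationary points. The closest work to ours is [20]. Relative to its local guarantees, Theorem 2 replaces the oversampling factor $K^K\log^{K+2}d$ by $1+\varepsilon$ per component, removes resampling, and improves the linear rate to a superlinear one.

**Phase Retrieval.** For $K=2$, imposing $w_2=-w_1$ turns (1) into the quartic loss of phase retrieval. Benign landscapes for quartic phase retrieval losses are known with $O(d\log d)$ samples [2], or with $O(d)$ samples after logarithmic overparametrization [12]. Liu, Wang and Wu [10] show that local convexity fails with $o(d\log d)$ samples. Our negative examples use their idea of moving along a single sample. Waldspurger [17] analyzes alternating projections without resampling, a setting with no unbounded weights. Leave-one-out arguments [11] control alignment with the samples along one trajectory, whereas our result covers every start in a ball.

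**Empirical Landscapes.** Mei, Bai and Montanari [13] transfer landscapes by uniform convergence of gradients and Hessians. Theorem 1 shows that this route needs $N\gtrsim d^K$ here. We instead split $Xv$ into a few large coordinates and a regular remainder, a device familiar from covariance estimation [1].

## 3 The Product Objective on a Single Sample

The data are i.i.d. from the model of [20]:

$$z_i\sim\text{multinomial}(p),\qquad x_i\sim\mathcal N(0,I_d),\qquad y_i=x_i^Tw^*_{z_i}. \tag{2}$$

**Notation.** Let $K\ge2$, $S_k=\{i:z_i=k\}$ and $p_{\min}=\min_kp_k$. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest distances between the $w_k^*$. We rescale so that $\Delta_{\min}=1$. Put
$$\delta_k=w_k-w_k^*,\qquad \operatorname{err}(w)=\max_k\|\delta_k\|,\qquad F=\mathbb Ef.$$
Unless stated otherwise, we assume that for some fixed $\varepsilon>0$,

$$p_{\min}N\ge(1+\varepsilon)d. \tag{3}$$

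Positive constants such as $c,C,\rho_*$ depend only on $K$, $p_{\min}$, $\Delta_{\max}$ and $\varepsilon$. They never depend on $d$ or $N$.

### 3.1 The Radius of Convexity

**Theorem 1 (Radius of Convexity).** *Let $r_N=\min\{1,(N/d^K)^{1/(2K-2)}\}$. With probability at least $1-C/N$, the following hold.*

*(a) If $N\ge d\log^{K-1}N$, then $\nabla^2f(w)\succeq cI$ whenever $\operatorname{err}(w)\le cr_N$.*

*(b) The function $f$ is not convex on $\{\operatorname{err}\le Cr_N\}$.*

*(c) If $K\ge3$ and $N\le cd^{K-1}$, then some $w$ with $\operatorname{err}(w)\le C(N/d^{K-1})^{1/(2K-4)}$ satisfies $\langle\nabla f(w),w-w^*\rangle<0$.*

Part (a) enlarges the radius $d^{-K+1}$ of [20, Corollary 1], and part (b) shows that the new radius is optimal. Part (c) rules out one-point convexity, the usual substitute. When $N\asymp d$, a gradient step can increase the distance to $w^*$ from a point only $O(d^{-1/2})$ away. The proof is in Appendix A.2.

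### 3.2 Convergence of Alternating Minimization

Algorithm 1 is the method called LOSCO-ALT in [20]. Each update solves one weighted least squares problem.

> **Algorithm 1** Alternating Minimization
>
> **Input:** the data and a start $w^{(0)}$.
>
> In sweep $t=1,2,\dots$, for $k=1,\dots,K$ in turn, replace $w_k$ by the minimizer of $f$ with the other blocks fixed. Call the result $w^{(t)}$.

**Theorem 2 (Dimension-Free Basin).** *Under (3), there is $\rho_*\in(0,1/2)$ such that the following holds with probability at least $1-C/N$. For every start with $0<s:=\operatorname{err}(w^{(0)})\le\rho_*$, the updates are uniquely defined, and*

$$\operatorname{err}(w^{(1)})\le s\log^{K^2}(1/s),\qquad \operatorname{err}(w^{(2)})\le s^{3/2}\log^{3K^2}(1/s)\le s^{7/5}. \tag{4}$$

*Hence Algorithm 1 reaches error $\tau$ in $O(\log\log(1/\tau))$ sweeps. Moreover, $w^*$ is the only critical point of $f$ with $\operatorname{err}\le\rho_*$.*

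**Remark.** The threshold (3) is sharp. If $p_{\min}N\le(1-\varepsilon)d$, then with probability tending to one some $|S_k|<d$. We can then move $w_k$ orthogonally to $\{x_i:i\in S_k\}$ while keeping $f=0$, so a whole line of global minimizers passes through $w^*$.

The start may depend arbitrarily on the data. The radius $\rho_*$ is small and deteriorates rapidly with $K$, as does the radius in [20]. We have not tried to optimize it.

The two sweeps in (4) play different roles. In the first, the error grows by at most a logarithmic factor, and each block loses its harmful alignment with individual samples. Two facts explain this. Samples at which a block overshoots pull it back. The remaining heavy samples belong to other components, so they span an almost orthogonal subspace. The second sweep then contracts. The details are in Appendices A.3 and A.4.

### 3.3 A Globally Convergent Algorithm

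Suppose that a bound $R\ge\max_k\|w_k^*\|$ is known, and allow the constants to depend on it. Following the idea of [18], we initialize with a spectral step and a grid search.

> **Algorithm 2** Recovery from $O(d)$ Samples
>
> 1. On the first half of the data, average $(1-\cos y_i)(x_ix_i^T-I_d)$. Let $V$ be the span of the top $\min(K,d)$ eigenvectors.
> 2. Take a minimal $\sqrt\eta$-net of the ball of radius $R$ in $V$. Among all $K$-tuples of net points, choose the one minimizing (1) on the second half.
> 3. Run Algorithm 1 from this tuple on all the data.

**Theorem 3 (Global Convergence).** *There are constants $\eta,C$ such that, if $N\ge Cd$, then with probability at least $1-C/N$ Algorithm 2 converges to $w^*$, up to a permutation, at the rate (4).*

For comparison, [20, Theorem 4] uses $d(K\log d)^{2K+3}$ samples and a conditioning assumption that makes the $w_k^*$ linearly independent. Their running time is nearly linear, while each of our updates costs $O(Nd^2)$. The constant $C$ in Theorem 3 is large, so the sharp constant in (3) concerns only the basin. The proof is in Appendix B.

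## 4 Two Components

**Theorem 4 (No Spurious Local Minima).** *Let $K=2$. There is $C=C(p_{\min})$ such that, if $N\ge Cd$, then with probability at least $1-C/N$ the only points with $\nabla f=0$ and $\nabla^2f\succeq0$ are $(w_1^*,w_2^*)$ and $(w_2^*,w_1^*)$.*

Multiplying magnitudes $|x_i^Tw^*|$ by independent random signs produces an instance of (2). Theorem 4 therefore also gives a quartic loss in $2d$ variables for real phase retrieval that has no spurious local minima with $O(d)$ samples.

**Proposition 1.** *For $K=4$ and every $d\ge2$, there is an equally weighted mixture for which $F$ has a nondegenerate local minimum of positive value. Almost surely, so does $f$ for all large $N$.*

Both statements are proved in Appendix C. We leave open whether spurious local minima exist for $K=3$.

# Appendix

## A Proofs of the Local Results

Define
$$b_{ik}=y_i-x_i^Tw_k^*,\qquad r_{ik}=b_{ik}-x_i^T\delta_k,\qquad \alpha_{ik}=\prod_{l\ne k}r_{il}^2,\qquad \alpha^*_{ik}=\prod_{l\ne k}b_{il}^2.$$
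Note that $b_{ik}=0$ for $i\in S_k$, and $\alpha_{ik}^*=0$ for $i\notin S_k$. Let $B_i=\max_{k,l}|x_i^T(w_k^*-w_l^*)|$, so that $|b_{ik}|\le B_i$.

The matrix $X$ has rows $x_i^T$, and $X_I$ keeps the rows in $I$. Let $\Pi_I$ be the orthogonal projection onto their span. For $a\in\mathbb R^N$, write $\|a\|_q=(N^{-1}\sum_i|a_i|^q)^{1/q}$. Products and powers of such vectors are entrywise. Norms without a subscript are Euclidean or spectral.

Let $h(m)=m\log(eN/m)$, with $h(0)=0$. This function is increasing and concave on $[0,N]$. Let $m(\theta)$ be the largest integer $m\in[0,N]$ with $h(m)\le\theta^2d$. We may assume that $N$ exceeds any given constant, since the probability bounds are otherwise vacuous.

### A.1 Some Lemmata

The lemmata below are proved in Appendix A.4.

**Lemma 1 (Good Event).** *There is $c_0>0$ such that, with probability at least $1-C/N$, the following hold for all $k$ and all $I,J\subset[N]$.*

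*(E1) For all $a\in\mathbb R^I$, $\;\big|\|X_I^Ta\|-\sqrt d\,\|a\|\big|\le C\sqrt{h(|I|)}\,\|a\|$.*

*(E2) $\sum_{i\in I}B_i^2\le Ch(|I|)$.*

*(E3) Let $S_k^\circ=\{i\in S_k:\min_{l\ne k}|b_{il}|\ge2c_0\}$. If $|J|\le c_0N$, then $N^{-1}\sum_{i\in S_k^\circ\setminus J}x_ix_i^T\succeq cI_d$. Consequently*
$$G_{k,J}:=\frac1N\sum_{i\in S_k\setminus J}\alpha^*_{ik}x_ix_i^T\succeq cI_d.$$

*(E4) If $I$ is disjoint from $J\cup S_k$ and $|I\cup J|\le c_0N$, then*
$$\|X_JG_{k,J}^{-1}X_I^T\|\le C\|X_J\|\sqrt{h(|I\cup J|)}.$$

We work on this event and record four consequences. First, (E1) with $I=[N]$ gives

$$\|Xv\|_2\le C\|v\|,\qquad \|N^{-1}X^Ta\|\le C\|a\|_2. \tag{5}$$

Second, we can fix $\theta_0\in(0,1/2)$ so small that every set with $|I|\le2m(\theta_0)$ has $|I|\le c_0N$ and

$$\tfrac12\sqrt d\,\|a\|\le\|X_I^Ta\|\le2\sqrt d\,\|a\|. \tag{6}$$

Third, let $\theta\le\theta_0$, $|A|\le m(\theta)$, $|A'|\le m(\theta_0)$ and $|\beta_i|\le CB_i$. By (6) and (E2), least-norm interpolation gives a vector $v$ with

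$$x_i^Tv=\beta_i\ \ (i\in A),\qquad x_i^Tv=0\ \ (i\in A'\setminus A),\qquad \|v\|\le C\theta. \tag{7}$$

Fourth, let $\rho_0\le\theta_0^2$ be a sufficiently small constant, and suppose $\|\delta_l\|\le\rho_0$ for $l\ne k$. By (5), at most $c_0N$ samples have $\max_{l\ne k}|x_i^T\delta_l|>c_0$. All other samples in $S_k^\circ$ have $\alpha_{ik}\ge c_0^{2K-2}$. Thus (E3) gives

$$\frac1N\sum_{i\in S_k}\alpha_{ik}x_ix_i^T\succeq cI_d. \tag{8}$$

**Envelopes.** Let $0<\theta\le\theta_0$. Given at most $K$ vectors $v_j$ of norm at most $\theta$, their *envelope at level $\theta$* is
$$Z_i=1+B_i+\sum_j|x_i^Tv_j|.$$
Its *peak set* $A$ consists of the indices of its $m(\theta)$ largest entries, and may be empty. The *trimmed envelope* is $W=Z1_{A^c}$.

**Lemma 2 (Trimming).** *For fixed $q\ge1$, every trimmed envelope at level $\theta$ satisfies*
$$\|W\|_q\le C_q,\qquad \|W^qXv\|_2\le C_q\log^{q/2}(1/\theta)\,\|v\|\quad\text{for all }v\in\mathbb R^d.$$

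**Lemma 3 (Weighted Least Squares).** *Suppose that $0\le\alpha\le CZ^{2K-2}$ for an envelope $Z$ at level $\theta_0$, and that $H=N^{-1}\sum_i\alpha_ix_ix_i^T\succeq cI_d$. Let $|b_i|\le B_i$, and let $u$ minimize $\sum_i\alpha_i(x_i^Tu-b_i)^2$. Then for every $\theta\le\theta_0$ and every set with $|A|\le m(\theta)$,*
$$\|u\|\le C\big(\theta+\|\alpha b1_{A^c}\|_2\big).$$

So the samples in $A$ cost only $O(\theta)$, however large their weights are.

Write $L=\log(1/\rho)$. We call $\delta_k$ **$\rho$-flat** if there are a trimmed envelope $W$ at level $\sqrt\rho$ and a vector $v$ with

$$\|v\|\le\rho^{3/2}L^{2K},\qquad |x_i^T\delta_k|\le|b_{ik}|+\sqrt\rho\,W_i+|x_i^Tv|\quad\text{for all }i. \tag{9}$$

This is a property of $\delta_k$ and the data. It persists when the other blocks change.

**Lemma 4 (One Update).** *Suppose $\|\delta_l\|\le\rho\le\rho_0$ for all $l\ne k$. The update of block $k$ is unique, and its error $u$ has the following properties.*

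*(a) $\|u\|\le\rho L^K$.*

*(b) If $\|u\|\le\rho$, then $u$ is $\rho$-flat.*

*(c) If every $\delta_l$ with $l\ne k$ is $\rho$-flat, then $\|u\|\le\rho^{3/2}L^{3K}$.*

### A.2 Proof of Theorem 1

Let $\ell_i=\prod_kr_{ik}^2$. For a direction $v=(v_1,\dots,v_K)$, put $a_k=(x_i^Tv_k)\prod_{l\ne k}r_{il}$. Differentiating twice gives

$$\nabla^2\ell_i[v,v]=4\Big(\sum_ka_k\Big)^2-2\sum_ka_k^2. \tag{10}$$

**Part (a).** Use $(a+s)^2\ge\frac34a^2-3s^2$ and Cauchy–Schwarz. For $i\in S_j$, these show that (10) is at least $a_j^2-12K\sum_{k\ne j}a_k^2$.

Let $\operatorname{err}(w)\le\kappa r_N$ with $\kappa\le\rho_0$. By (8),
$$\nabla^2f[v,v]\ge\sum_k\Big(c\|v_k\|^2-\frac{12K}N\sum_{i\notin S_k}\alpha_{ik}(x_i^Tv_k)^2\Big).$$

Let $Z$ be the envelope at level $\theta_0$ of the vectors $\theta_0\delta_l/\kappa$, with peak set $A$. For $i\notin S_k$, the weight $\alpha_{ik}$ contains the factor $(x_i^T\delta_{z_i})^2$. Hence $\alpha_{ik}\le C\kappa^2Z_i^{2K-2}$. By Lemma 2, the samples outside $A$ subtract at most $C\kappa^2\|v_k\|^2$.

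For the samples in $A$, apply (E1) and (E2) to singletons. With $N\ge d\log^{K-1}N$, this gives
$$\max_iZ_i^2\le C(\log N+r_N^2d)\le C(N/d)^{1/(K-1)}.$$
By (6), $N^{-1}\sum_{i\in A}(x_i^Tv_k)^2\le4(d/N)\|v_k\|^2$. So these samples also subtract at most $C\kappa^2\|v_k\|^2$. Taking $\kappa$ small proves (a).

**Parts (b) and (c).** Suppose that $w$ and $v$ are functions of sample $i$ alone, with $\operatorname{err}(w)\le1$ and $\|v_k\|\le1$. Conditionally on that sample, the other samples are i.i.d. Their terms $\nabla^2\ell_j[v,v]$ have $L^4$ norm at most $C$. Their terms $\langle\nabla\ell_j,w-w^*\rangle$ have $L^4$ norm at most $C\operatorname{err}(w)^2$, because each contains two factors of the form $x_j^T\delta_k$. Markov's inequality for the fourth moment gives

$$\sum_{j\ne i}\nabla^2\ell_j[v,v]\le CN,\qquad \sum_{j\ne i}\langle\nabla\ell_j,w-w^*\rangle\le CN\operatorname{err}(w)^2 \tag{11}$$

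with probability at least $1-C/N^2$. For each of the two constructions below, we take a union bound over $i$.

With probability $1-e^{-cN}$, some $i\in S_1$ has $\|x_i\|^2\ge d/4$, $B_i\le C$ and $|b_{i2}|\ge c$. We can prescribe its residuals $r_{ik}$ by setting $\delta_k=(b_{ik}-r_{ik})x_i/\|x_i\|^2$.

For (b), set every $r_{ik}$ equal to $M=C_1(N/d)^{1/(2K-2)}$. Take $v_1=-v_2=x_i/\|x_i\|$ and all other $v_k=0$. Then (10) is at most $-C_1^{2K-2}N$, which outweighs (11) for large $C_1$. Also $\operatorname{err}(w)\le CM/\sqrt d$. This proves (b) when $CM/\sqrt d\le1$.

Otherwise $r_N\ge c$. Swapping the closest two components gives a second zero of $f$, with $\operatorname{err}=1$. The midpoint of the two zeros has $f>0$ almost surely, so (b) holds in this case too.

For (c), set $r_{i2}=b_{i2}/(2K)$, and set the other residuals equal to $M=C_1(N/d)^{1/(2K-4)}\ge B_i$. Then
$$\langle\nabla\ell_i,w-w^*\rangle=2\ell_i\sum_k\Big(1-\frac{b_{ik}}{r_{ik}}\Big)\le-2\ell_i\le-cM^{2K-2}.$$
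Here $\operatorname{err}(w)\le CM/\sqrt d$, which is at most $1$ when $N\le cd^{K-1}$. By (11), the other samples contribute at most $CNM^2/d$. The total is negative for large $C_1$. ∎

### A.3 Proof of Theorem 2

Put $\rho=s\log^{K^2}(1/s)$. For small $\rho_*$, we have $\rho\le\rho_0$ and $\rho^{3/2}L^{3K}\le\rho$.

*First sweep.* By Lemma 4(a) and induction, the error after $j\le K$ updates is at most $s\log^{jK}(1/s)\le\rho$. Lemma 4(b) therefore applies to each update. At the end of the sweep, all blocks are $\rho$-flat.

*Second sweep.* By Lemma 4(c), the first updated block has error at most $\rho^{3/2}L^{3K}\le\rho$. By Lemma 4(b), it is again $\rho$-flat. The same argument then applies to each later block. Since $L\le\log(1/s)$ and $\frac32K^2+3K\le3K^2$,
$$\operatorname{err}(w^{(2)})\le s^{3/2}\log^{3K^2}(1/s).$$
This is at most $s^{7/5}$ for small $\rho_*$. The argument is deterministic on the event of Lemma 1, so it can be repeated indefinitely.

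Finally, $f$ is strictly convex in each block on this ball, by (8). A critical point there is a fixed point of Algorithm 1, and (4) forces its error to be zero. ∎

### A.4 Proofs of the Lemmata

**Proof of Lemma 1.** With probability $1-Ke^{-cN}$, every $|S_k|$ is at least $\max\{(1+\varepsilon/2)d,\ p_{\min}N/2\}$. Condition on such labels.

We use the following bound from [5]. If $\Gamma$ is a standard Gaussian $n\times m$ matrix, then with probability at least $1-2e^{-t^2/2}$, all unit vectors $a$ satisfy
$$\big|\|\Gamma a\|-\sqrt n\big|\le\sqrt m+t.$$

For $m\ge1$, there are at most $e^{h(m)}$ index sets of size $m$, and at most $e^{2h(m)}$ disjoint pairs of total size $m$. Also $h(m)\ge\log N$. Taking $t=3\sqrt{h(m)}$ therefore permits a union bound over all sets, pairs and sizes, with total failure probability $C/N$.

Applying the bound to $X_I^T$ gives (E1). Applying it to the single columns $X_I(w_k^*-w_l^*)$, after normalization, gives (E2).

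For (E3), delete any $m=\lfloor\eta N\rfloor$ rows from $X_{S_k}$. The smallest singular value of what remains is at least
$$\sqrt{|S_k|-m}-\sqrt d-3\sqrt{h(m)}\ge c\sqrt N$$
for a small constant $\eta$. Put $c_0=\eta/(4K)$. For $i\in S_k$ and $l\ne k$, the Gaussian $b_{il}$ has variance at least one. Hence $|S_k\setminus S_k^\circ|\le3Kc_0N$ with probability $1-e^{-cN}$. Removing these samples and $J$ deletes at most $m$ rows, which proves (E3).

For (E4), condition on all rows outside $I$. This fixes $X_J$ and $G_{k,J}$. When the latter is invertible, write $X_JG_{k,J}^{-1}=DO$, where $O$ has at most $|J|$ orthonormal rows and $\|D\|\le\|X_J\|\|G_{k,J}^{-1}\|$. The matrix $OX_I^T$ is standard Gaussian, so its norm is at most $C\sqrt{h(|I\cup J|)}$ under the same union bound. Now apply (E3). ∎

**Proof of Lemma 2.** Let $m=m(\theta)$, and let $Z_{(j)}$ be the $j$-th largest entry of $Z$. For $j>m$ we have $\theta^2d<h(j)$. Applying (E1) and (E2) to the $j$ largest entries gives
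$$jZ_{(j)}^2\le C(h(j)+\theta^2d)\le Ch(j).$$
Thus $Z_{(j)}^2\le C\log(eN/j)$, which gives $\|W\|_q\le C_q$.

Let $\gamma=d/N$. From $\theta^2d<h(m+1)\le2\sqrt{(m+1)N}$ we get $N/(m+1)\le4(\theta^2\gamma)^{-2}$. Therefore
$$\|W\|_\infty^2\le C\log\frac1{\theta\gamma}.$$

Now let $\|v\|=1$, and let $A'$ be the peak set of the envelope of $\theta_0v$ at level $\theta_0$. The first part of the proof gives $\|1_{A'^c}Xv\|_4\le C$, and (6) gives $\|1_{A'}Xv\|_2\le2\sqrt\gamma$. Hence
$$\|W^qXv\|_2\le C\|W^q\|_4+2\sqrt\gamma\,\|W\|_\infty^q\le C_q\log^{q/2}(1/\theta).\qquad∎$$

**Proof of Lemma 3.** Let $A'$ be the peak set of $Z$, and take $v$ from (7) with $\beta=b$. The normal equations give
$$H(u-v)=N^{-1}X^T\big(\alpha b1_{A^c}-\alpha1_{(A\cup A')^c}Xv\big).$$
By Lemma 2 at level $\theta_0$, the last vector in parentheses has $\|\cdot\|_2$ norm at most $C\|v\|\le C\theta$. The claim follows from (5) and $H\succeq cI_d$. ∎

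**Proof of Lemma 4.** Write $\alpha_i=\alpha_{ik}$, $\alpha_i^*=\alpha_{ik}^*$ and $b_i=b_{ik}$. By (8), the update is unique. Lemma 3 applies, using the envelope of the $\delta_l$, $l\neq k$, at level $\theta_0$. We use throughout that $b_i=0$ on $S_k$, and that $\alpha_i$ contains the factor $(x_i^T\delta_l)^2$ when $i\in S_l$ with $l\ne k$. We take $\rho_0$ small enough that one power of $L$ absorbs the constants.

**Part (a).** Take the envelope of the $\delta_l$, $l\ne k$, at level $\rho$, with peak set $A$ and trimmed version $W$. Outside $A$,
$$|\alpha_ib_i|\le W_i^{2K-2}\sum_{l\ne k}|x_i^T\delta_l|.$$
Lemmas 2 and 3 give $\|u\|\le C\rho L^{K-1}\le\rho L^K$.

**Part (b).** Set $\delta_k=u$. Take the envelope of all the vectors $\delta_l/\sqrt\rho$ at level $\sqrt\rho$, with peak set $A$ and trimmed version $W$. Outside $A$, we have $|x_i^T\delta_l|\le\sqrt\rho\,W_i$ for every $l$.

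*Step 1. Split the peak set by sign.* Put $\varphi_i=\alpha_i(x_i^Tu-b_i)$, so that the normal equations read $\sum_i\varphi_ix_i=0$. Define
$$J=\{i\in A:|x_i^Tu|\ge|b_i|\},\qquad I=A\setminus J,$$
$$\psi_J=\frac1N\sum_{i\in J}\varphi_ix_i,\qquad \psi_I=\frac1N\sum_{i\in I}\varphi_ix_i.$$
Since $b_i=0$ on $S_k$, the set $I$ is disjoint from $S_k$. On $J$ we have $\varphi_i\,x_i^Tu\ge0$, and so

$$\langle\psi_J,u\rangle\ge0. \tag{12}$$

*Step 2. Linearize the other samples.* For $i\notin A$,
$$|\varphi_i-\alpha_i^*x_i^Tu|\le C\sqrt\rho\,W_i^{2K-2}\sum_l|x_i^T\delta_l|.$$
For $i\in S_k$, this follows from $|\alpha_i-\alpha_i^*|\le C\sqrt\rho\,W_i^{2K-2}$. For $i\in S_l$ with $l\ne k$, it follows from $\alpha_i^*=0$ and $|\varphi_i|\le(x_i^T\delta_l)^2W_i^{2K-3}$.

Let $G=G_{k,J}$, and note that $S_k\setminus A=S_k\setminus J$. By (5) and Lemma 2, the normal equations become

$$Gu+\psi_J+\psi_I=\xi,\qquad \|\xi\|\le C\rho^{3/2}L^{K-1}. \tag{13}$$

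The same two facts give $\|G\|\le CL^{K-1}$, and (E3) gives $\|G^{-1}\|\le C$.

*Step 3. The set $I$ has little effect on $J$.* By (6) and (13),
$$\|\psi_I\|\le4\|\psi_I+\psi_J\|\le C\rho L^{K-1}.$$
By (6), (E4) and $h(|A|)\le\rho d$,
$$\|\Pi_JG^{-1}\Pi_I\|\le\frac4d\|X_JG^{-1}X_I^T\|\le C\sqrt\rho.$$
Applying $\Pi_JG^{-1}$ to (13) therefore gives

$$\Pi_Ju=-\Pi_JG^{-1}\psi_J+\zeta,\qquad \|\zeta\|\le C\rho^{3/2}L^{K-1}. \tag{14}$$

*Step 4. Use the sign.* Take the inner product of (14) with $\psi_J=\Pi_J\psi_J$. By (12),
$$\frac{\|\psi_J\|^2}{\|G\|}\le\langle\psi_J,G^{-1}\psi_J\rangle\le\|\psi_J\|\,\|\zeta\|.$$
Thus $\|\psi_J\|\le C\rho^{3/2}L^{2K-2}$. By (14), the vector $v=\Pi_Ju$ has norm at most $\rho^{3/2}L^{2K}$.

On $J$ we have $x_i^Tu=x_i^Tv$. On $I$ we have $|x_i^Tu|<|b_i|$. Outside $A$ we have $|x_i^Tu|\le\sqrt\rho\,W_i$. This proves (9).

**Part (c).** For $l\ne k$, let $v_l$ and $W^{(l)}$ witness (9). Put $\theta=\rho^{3/2}L^{2K}\le\theta_0$. Take the envelope of the $v_l$ at level $\theta$, with peak set $A$ and trimmed version $W'$. Set $U=W'+\sum_{l\ne k}W^{(l)}$.

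Outside $A$, (9) gives $|r_{il}|\le2U_i$ for $l\ne k$, and also $|b_i|\le U_i$. If in addition $i\in S_l$, then $b_{il}=0$, so (9) gives
$$(x_i^T\delta_l)^2\le\sqrt\rho\,U_i|x_i^T\delta_l|+2U_i|x_i^Tv_l|.$$
Hence, outside $A$,
$$|\alpha_ib_i|\le CU_i^{2K-2}\sum_{l\ne k}\big(\sqrt\rho\,|x_i^T\delta_l|+|x_i^Tv_l|\big).$$
Apply Lemma 2 to each of the $K$ trimmed envelopes that make up $U$. This gives $\|\alpha b1_{A^c}\|_2\le CL^{K-1}\theta$. Lemma 3 now yields $\|u\|\le CL^{K-1}\theta\le\rho^{3/2}L^{3K}$. ∎

## B Proof of Theorem 3

By Gaussian integration by parts, the matrix $\hat M$ in Step 1 has mean
$$M=\sum_kp_ke^{-\|w_k^*\|^2/2}\,w_k^*w_k^{*T}.$$
The weights $1-\cos y_i$ are bounded. So Bernstein's inequality on a $1/4$-net of the sphere gives $\|\hat M-M\|\le\eta$ with probability $1-e^{-c_\eta N}$, provided $N\ge C_\eta d$.

Let $Q$ project onto $V^\perp$. Since $M$ has rank at most $K$, Weyl's inequality gives $QMQ\preceq2\eta I_d$. Thus $\|Qw_k^*\|\le C\sqrt\eta$ for all $k$, with $C$ independent of $\eta$. Some tuple of net points therefore has error at most $C\sqrt\eta$, and hence $F\le C\eta$.

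The number of tuples is bounded independently of $d$ and $N$. By Chebyshev's inequality, the loss on the second half is within $\eta$ of $F$ at all of them, with probability $1-C_\eta/N$. So the selected tuple also has $F(w)\le C\eta$.

Jensen's inequality gives
$$\mathbb E\prod_k(x^Ta_k)^2\ge\exp\sum_k\mathbb E\log(x^Ta_k)^2=c\prod_k\|a_k\|^2.$$
Taking $a_k=w_j^*-w_k$ shows that each $w_j^*$ is within $C\eta^{1/(2K)}$ of some $w_k$. For small $\eta$ this distance is below $\rho_*<1/2$, so the matching is a permutation. Theorem 2 applies, because it allows the start to depend on the data. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4

Take $\varepsilon=1$, and work on the event of Lemma 1.

We use one standard fact. Consider events described by a fixed Boolean formula in boundedly many inequalities, each a polynomial of bounded degree in $O(d)$ real parameters. Such a class has VC dimension $O(d)$ [7]. By the VC law of large numbers [15, Section 8.3] and the bounded differences inequality, its empirical and true probabilities differ uniformly by at most $\omega$, with probability $1-e^{-c\omega^2N}$, once $N\ge Cd/\omega^2$.

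**Step 1. Critical points are bounded.** Let $w$ be critical, and put $\Lambda=1+\|\delta_2\|$. Some $j$ satisfies $\|w_2-w_j^*\|\ge\Lambda/3$. For each unit vector $v$, the event
$$z_i=j,\qquad |r_{i2}|\ge\Lambda/12,\qquad |x_i^Tv|\ge1/4$$
has probability at least $p_{\min}/2$. By the fact above, its frequency is at least $p_{\min}/4$, uniformly in $w_2$ and $v$.

The weights $\alpha_i=r_{i2}^2/\Lambda^2$ therefore satisfy the hypotheses of Lemma 3, with the envelope of $\theta_0\delta_2/\Lambda$. Take $\theta=\theta_0$, and let $A$ be the peak set. Lemmas 2 and 3 give $\|\delta_1\|\le C$. By symmetry, $\|\delta_2\|\le C$.

**Step 2. Three approximate conditions on $F$.** Translate so that $w_2^*=0$ and $w_1^*=e$, a unit vector. Write $w_k=a_ke+s_k$ with $s_k\perp e$. Put $t_{ik}=a_k-1\{z_i=1\}$, so that
$$-r_{ik}=t_{ik}\,x_i^Te+x_i^Ts_k.$$
Let $\mathcal RF$ denote the derivative of $F$ in the direction $(s_1,s_2)$. Fix $\theta\le\theta_0$. We claim that, if $N\ge C_\theta d$, every point with $\nabla f=0$ and $\nabla^2f\succeq0$ satisfies

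$$\|\nabla_aF\|\le C\theta,\qquad \nabla_a^2F\succeq-C\theta I_2,\qquad \mathcal RF\le C\theta, \tag{15}$$

with $C$ independent of $\theta$.

Let $A$ be the peak set of the envelope of $c\theta s_1,c\theta s_2$ at level $\theta$. Let $A'$ and $W'$ be the peak set and trimmed envelope of $c\theta_0s_1,c\theta_0s_2$ at level $\theta_0$. Using (7), we add vectors of norm at most $C\theta$ to $e,s_1,s_2$ and obtain $\tilde e,\tilde s_1,\tilde s_2$ with
$$x_i^T\tilde e=0,\qquad x_i^T\tilde s_k=-r_{ik}\qquad(i\in A).$$
The inner products with the samples in $A'\setminus A$ are unchanged.

The samples in $A$ contribute nothing to derivatives along $\tilde e$. To the derivative along $(\tilde s_1,\tilde s_2)$, each contributes $4\ell_i\ge0$.

Outside $A$, a correction $v$ changes the summands of these first and second derivatives by at most $CW_i'^3|x_i^Tv|+CW_i'^2(x_i^Tv)^2$. By Lemma 2, this has average at most $C\theta$. It follows that (15) holds with $N^{-1}\sum_{i\notin A}\ell_i$ in place of $F$.

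Each entry in these conditions has the form $N^{-1}\sum_{i\notin A}Q_i$. Here $Q_i$ is a polynomial of degree four in $(x_i^Te,x_i^Ts_1,x_i^Ts_2)$, with bounded coefficients depending on the label. Apply the VC fact to the events $\{Q>t\}$. Since $|A|\le d$, the empirical distribution function of $Q1_{A^c}$ is uniformly within $\omega+d/N$ of the distribution function of $Q$.

Both laws have second moment at most $C_\theta$, the empirical one by Lemma 2. Integrating the difference of the distribution functions shows that their means differ by at most $C_\theta\sqrt{\omega+d/N}$. Taking $\omega$ and $d/N$ small proves (15).

**Step 3. The exact conditions identify the truth.** Suppose that (15) holds with $\theta=0$. Write $t_k$ for $t_{ik}$ at a random label, and put $T_{kl}=\mathbb E\,t_kt_l$. Wick's formula gives $F=3\,\mathbb E\,t_1^2t_2^2+D_2+D_4$, where
$$D_2=T_{22}\|s_1\|^2+T_{11}\|s_2\|^2+4T_{12}\langle s_1,s_2\rangle,\qquad D_4=\|s_1\|^2\|s_2\|^2+2\langle s_1,s_2\rangle^2.$$

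Let $\Sigma$ be the Gram matrix of $s_1,s_2$. Direct differentiation gives
$$0\ge\mathcal RF=2D_2+4D_4,\qquad 0\le\langle\nabla_a^2F,\Sigma\rangle=6D_2+4D_4.$$
Since $D_4\ge0$, these force $D_4=D_2=0$. The equation $D_4=0$ makes one $s_k$ vanish. Since $T_{kk}\ge p_1p_2>0$, the equation $D_2=0$ makes the other vanish too.

If $a_1=a_2$, then $\nabla_a^2F=T_{11}\begin{pmatrix}6&12\\12&6\end{pmatrix}$, which is indefinite. So $a_1\ne a_2$, and $t_1,t_2$ span all functions of the label. The condition $\nabla_aF=0$ says that $t_1t_2$ is orthogonal to both. Hence $t_1t_2=0$, that is, $\{a_1,a_2\}=\{0,1\}$.

**Step 4. Conclusion.** The quantities in (15) are continuous functions of $(a_1,a_2,\Sigma,p)$. By Step 1, these parameters lie in a compact set that does not depend on $d$. By Step 3 and compactness, for a small enough constant $\theta$, (15) implies $\operatorname{err}(w)\le\rho_*$, possibly after swapping the two blocks. Theorem 2 then gives $w=w^*$. ∎

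### C.2 Proof of Proposition 1

Take the true parameters $\lambda e_1,\ -\lambda e_1,\ e_1,\ e_2$ with equal weights. Substitute
$$w_{1,2}=\lambda(m\pm v),\qquad w_3=e_1+\lambda^2u_3,\qquad w_4=e_2+\lambda^2u_4.$$
Then $4\lambda^{-4}F$ is a polynomial in $(\lambda,m,v,u_3,u_4)$. With $g\sim\mathcal N(0,I_d)$, its value at $\lambda=0$ is
$$\sum_\pm\mathbb E\,g_1^2g_2^2\big((\pm g_1-g^Tm)^2-(g^Tv)^2\big)^2+\mathbb E\,(g_1-g_2)^2\big(g_1^4(g^Tu_3)^2+g_2^4(g^Tu_4)^2\big).$$

Let
$$P=\mathbb E\,g_1^4g_2^2gg^T=\operatorname{diag}(15,9,3,\dots,3),\qquad P'=\mathbb E\,g_1^2g_2^4gg^T=\operatorname{diag}(9,15,3,\dots,3).$$
Consider the point $m=u_3=u_4=0$, $v=\sqrt{3/5}\,e_2$. It has positive value, and it is critical because $(P-\frac35P')e_2=0$.

The Hessian there is block diagonal. The blocks of $u_3$ and $u_4$ are positive definite. The blocks of $m$ and $v$ are positive multiples of
$$5P-P'=\operatorname{diag}(66,30,12,\dots,12),\qquad 9P'-5P=\operatorname{diag}(6,90,12,\dots,12),$$
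respectively. So the point is a nondegenerate local minimum.

By the implicit function theorem, it persists for small $\lambda>0$. For fixed $\lambda$ and $d$, the coefficients of $f$ converge almost surely to those of $F$, so it also persists for $f$ when $N$ is large. ∎
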